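# Worst-Case LQR Performance of Passivated LTI Systems in Static Passive Networks: What Can and Cannot Be Computed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local state feedback that makes LTI modules strictly passive keeps every passive network of these modules stable. We ask whether a tight LQR guarantee can be obtained in the same way. Any number of copies of finitely many module types, each with feedthrough $D+D^\top\succ0$ and positive definite weights, is joined by a static passive coupling. For fixed port dimensions and arbitrary state dimensions, the worst-case LQR cost per module is computable if and only if there is a single type with a single scalar port. In that case, networks of two modules already give the supremum. If the number of ports is unrestricted, no algorithm approximates this cost, or finds a strictly passivating gain that minimizes it, within any constant factor. This holds even for one single-input type and pairwise negative feedback. In contrast, the worst-case ratio to the centralized LQR optimum, over all networks and initial states, is the limit of explicit semidefinite programs that converge geometrically. The negative results rest on an undecidability theorem of Bowen, Chapman, and Vidick.

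**Keywords:** Linear quadratic regulator, passivity, plug-and-play control, computability

## 1. Introduction

Passivity is preserved by lossless and dissipative interconnections (Willems, 1972). A feedback that passivates one subsystem therefore certifies the stability of networks that have not yet been assembled, which is the basis of plug-and-play design. The certificate is a linear matrix inequality (LMI) in local data. One would like to tune the local gain so that all these networks also perform well. In this paper, we determine when the required worst-case LQR performance can be computed at all.

### 1.1 Literature Review

Gießler et al. (2026) minimize the LQR cost of an isolated system over a polytope of passivating gains. Gießler and Hohmann (2026) replace the polytope by a barrier flow. The first paper evaluates its gains in a feedback loop of two scalar-port systems and reports two figures: the trace of the closed-loop cost matrix, and the largest ratio to the centralized optimum over all initial states. Its stability guarantee extends to other interconnections, whereas the two figures refer to that one loop. We study the worst case of both.

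Sufficient local conditions for network stability and performance are given by Arcak et al. (2016), and plug-and-play stability protocols by Pates and Mallada (2016). For identical subsystems, Fax and Murray (2004) and Appeltans and Michiels (2020) reduce stability and $H_\infty$ analysis to one subsystem with a scalar parameter. Our single-port result extends this idea to the LQR cost under nonnormal couplings. Robust $H_2$ theory gives upper bounds for a system of fixed size (Stoorvogel, 1993; Paganini, 1999). Ratios between local and centralized designs are studied by Langbort and Delvenne (2010).

Many LTI design problems are NP-hard (Blondel and Tsitsiklis, 2000; Löfberg, 2026). For a given plant and controller order, however, quantifier elimination solves them (Tarski, 1951). The obstruction found here comes from the unbounded network size. Its source is the theorem MIP\*=RE of Ji et al. (2020), in the stronger form of Bowen et al. (2025). That theorem is known to make the optimization of normalized traces over matrices of all sizes uncomputable (Goldbring and Hart, 2020). Our task is to reach such problems with an unstructured coupling, with only two ports, or in the presence of a controller.

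### 1.2 Contributions

All results concern static passive couplings and strictly passivated modules with $D+D^\top\succ0$, $Q\succ0$, and $R\succ0$. State dimensions are part of the input.

1. We classify the port dimensions for which the worst-case cost per module is computable. For one type with one scalar port, two modules suffice (Theorem 6). In every other case, including two types with one scalar port each, the cost cannot be computed to arbitrary accuracy (Theorem 7).
2. For an unrestricted number of ports, neither analysis nor design is possible within any constant factor, even if ports are only joined in pairs by negative feedback (Theorem 11).
3. For any number of types and ports, the worst-case ratio to the centralized optimum is computable by semidefinite programs (SDPs). For fixed data, their size is logarithmic in the inverse accuracy (Theorem 13). A gain that nearly minimizes this ratio over a compact polytope of strictly passivating gains is computable as well (Corollary 14).

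### 1.3 Notation

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A contraction is a matrix with $\|\Delta\|\le1$. With $N$ the number of modules, or the size of the matrices substituted into a polynomial, we write $\tau=\operatorname{tr}/N$ and $\|\cdot\|_\tau=\|\cdot\|_F/\sqrt N$.

For a function on the unit circle, $\int$ is the average and $\|T\|_2^2=\int\|T\|_\tau^2$. On the imaginary axis, $\|\cdot\|_2$ is defined likewise with the measure $\mathrm d\omega/2\pi$. Scalar functions carry their usual $L^2$ norm. Inputs to algorithms are rational. A quantity is *computable* if an algorithm approximates it to any requested accuracy.

## 2. Preliminaries

### 2.1 Passivity and Wave Variables

A *module* is a system
$$\dot x=Ax+B_uu+B_dd,\qquad y=Cx+Dd,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $p$ scalar ports $(d,y)\in\mathbb R^p\times\mathbb R^p$. Its running cost is $x^\top Qx+u^\top Ru$. Let $A_K=A-B_uK$. The set $\mathcal P^+$ of strictly passivating gains consists of all $K$ for which some $P\succ0$ satisfies
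$$M_K=\begin{bmatrix}A_K^\top P+PA_K&PB_d-C^\top\\ B_d^\top P-C&-D-D^\top\end{bmatrix}\prec0 .$$
Minimality of the realization is not required.

The incoming and outgoing waves $a=y+d$ and $b=y-d$ satisfy $|a|^2-|b|^2=4d^\top y$. Substituting $u=-Kx$ and $d=(I+D)^{-1}(a-Cx)$ gives
$$\dot x=\tilde Ax+\tilde Ba,\qquad b=\tilde Cx+\tilde Da. \tag{1}$$
In these variables, $M_K\prec0$ is the strict bounded real inequality. This yields the following standard fact.

**Lemma 1.** *A gain belongs to $\mathcal P^+$ if and only if $\tilde A$ is Hurwitz and the transfer function from $a$ to $b$ has $H_\infty$ norm below one. Every system (1) with these properties is the wave form of a module with $D+D^\top\succ0$.*

### 2.2 Laguerre Expansion

Let $\lambda=(1-s)/(1+s)$ and $\mu=\lambda^2$. The functions $\ell_t=\sqrt2\,\lambda^t/(1+s)$, $t\ge0$, form an orthonormal basis of $H_2$. Hence the functions
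$$e_t=\frac{2\mu^t}{(1+s)^2}=\frac{\ell_{2t}+\ell_{2t+1}}{\sqrt2} \tag{2}$$
are orthonormal. They satisfy $|e_t|\le2$ on the imaginary axis.

### 2.3 Nonlocal Games

A *game* has a finite set $\mathcal X$ of questions. Each $\alpha\in\mathcal X$ has the answer set $\mathcal V_\alpha=\{\alpha\}\times\{0,1\}^{l_\alpha}$, and $\mathcal V$ is the union of these sets. Each pair $v,w\in\mathcal V$ has a rational weight $\pi_{vw}\ge0$. It equals the probability of the two questions if the answers lose, and zero otherwise.

A *strategy* is a family of orthogonal projections $\mathsf p_v\in\mathbb C^{N\times N}$, for any $N$, with $\sum_{v\in\mathcal V_\alpha}\mathsf p_v=I$ for all $\alpha$. Its *loss* is $\sum\pi_{vw}\tau(\mathsf p_v\mathsf p_w)$.

**Theorem 2** (Bowen et al., 2025, Thm. 1.1). *An algorithm maps each Turing machine to a game with the following properties. If the machine does not halt, every strategy has loss at least $1/2$. If it halts, there is a strategy of loss zero of the form*
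$$\mathsf p_{(\alpha,z)}=\prod_i\tfrac12\bigl(I+(-1)^{z_i}U_{\alpha,i}\bigr), \tag{3}$$
*where the $U_{\alpha,i}$ are symmetric signed permutation matrices that commute for fixed $\alpha$.*

To take limits of matrices of growing size, we use *ultraproducts* (Brown and Ozawa, 2008). Bounded sequences of matrices are identified if their $\|\cdot\|_\tau$-distance tends to zero along a free ultrafilter. The result is a von Neumann algebra with the faithful trace $\tau=\lim\tau$. A projection in it lifts to a sequence of projections. Each finite orthogonal decomposition of that projection lifts to decompositions of the chosen lifts. Restricting to the ranges of the lifts gives the next lemma.

**Lemma 3.** *Suppose that an ultraproduct contains projections $\bar E\ne0$ and $\mathsf p_v$ with $\sum_{v\in\mathcal V_\alpha}\mathsf p_v=\bar E$ for all $\alpha$ and $\sum\pi_{vw}\tau(\mathsf p_v\mathsf p_w)=0$. Then there are strategies of arbitrarily small loss, so the machine halts.*

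## 3. Problem Formulation

A *library* is a list of $r$ module types with $p_1,\dots,p_r$ ports. Each type has its own gain, and $K\in\mathcal P^+$ means that all these gains are strictly passivating.

**Assumption 1.** Each type satisfies $D+D^\top\succ0$, $Q\succ0$, $R\succ0$, and $\mathcal P^+\neq\emptyset$.

A *network* consists of $N_i\ge0$ copies of type $i$, with $N=\sum N_i\ge1$, and a coupling of the stacked ports
$$d=-\Gamma y,\qquad \Gamma+\Gamma^\top\succeq0 .$$
In network equations, a module matrix $M$ stands for $\operatorname{diag}(M_i\otimes I_{N_i})$. We call $\Gamma$ a *wiring* if it is a skew-symmetric signed permutation matrix. A wiring joins the scalar ports in pairs by the negative feedback $d=-y'$, $d'=y$. The two ports of a pair may belong to the same module.

In wave variables, the coupling is $a=\Delta b$ with $\Delta=(I-\Gamma)(I+\Gamma)^{-1}$. These matrices are the real contractions without eigenvalue $-1$, and $\Delta=-\Gamma$ for a wiring. The network has the state matrix
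$$A_\Delta=\tilde A+\tilde B\Delta(I-\tilde D\Delta)^{-1}\tilde C .$$
Its cost matrix solves $A_\Delta^\top X_\Delta+X_\Delta A_\Delta+Q+K^\top RK=0$.

**Lemma 4.** *Let $K\in\mathcal P^+$. For every contraction $\Delta$, the matrix $A_\Delta$ is Hurwitz. The norms $\|A_\Delta\|$ and $\|X_\Delta\|$ have computable bounds that do not depend on the network.*

*Proof:* The bound on $A_\Delta$ follows from $\|\tilde D\|<1$. Choose $\gamma>0$ such that
$$\gamma M_K+\operatorname{diag}(Q+K^\top RK,\,0)\preceq0 \tag{4}$$
for all types. Summing over the modules and using $|a|\le|b|$ gives $\gamma(A_\Delta^\top P+PA_\Delta)+Q+K^\top RK\preceq0$. Thus $A_\Delta$ is Hurwitz and $X_\Delta\preceq\gamma P$. ∎

Let $X^*_\Delta$ be the optimal LQR cost matrix of the same network under centralized control.

**Objective 1.** Evaluate, and minimize over $K\in\mathcal P^+$, the worst-case cost per module and the worst-case ratio
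$$F(K)=\sup_{\text{networks}}f_K(\Delta),\quad f_K(\Delta)=\frac{\operatorname{tr}X_\Delta}{N},\qquad \varrho(K)=\sup_{\text{networks}}\ \sup_{x_0\ne0}\frac{x_0^\top X_\Delta x_0}{x_0^\top X^*_\Delta x_0}.$$

By continuity, both suprema may be taken over all real contractions. Write the response of a module as $\hat b=S\hat a+Yx_0$ and $\hat z=H\hat a+Zx_0$, where $z=(Q^{1/2}x,R^{1/2}u)$. Then $f_K(\Delta)=\|T_\Delta\|_2^2$, where
$$T_\Delta=Z+H\Delta(I-S\Delta)^{-1}Y. \tag{5}$$

### 3.1 Modules with Prescribed Responses

*Polynomial data* for a type are polynomial matrices $S,Y,H,Z$ in $\mu$ with rational coefficients, such that $Y$ and $Z$ are columns and $\|S(\mu)\|\le1/2$ for $|\mu|=1$. For such data, (5) defines a function on the unit circle. We realize the data by the single-input module
$$\dot\xi=-\xi+u,\qquad b=S(\mu)a+Y(\mu)\xi,\qquad \dot\eta=-\eta+2\bigl(H(\mu)a+Z(\mu)\xi\bigr), \tag{6}$$
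where the powers of $\mu$ are chains of first-order all-pass filters.

Consider the $N$ network trajectories that start with $\xi=1$ in one module and all other states zero. Arranged as columns, their Laplace transforms satisfy
$$\hat\eta=e_0\,T_\Delta(\mu)\,(I+\hat u). \tag{7}$$
Let $f_K^\circ(\Delta)=\|\hat\eta\|_2^2+R\|\hat u\|_2^2$. By (2), $f_0^\circ(\Delta)=\|T_\Delta\|_2^2$.

**Lemma 5.** *Given polynomial data and rational $R,\beta,\varepsilon>0$, one can compute state coordinates and a weight $Q\succ0$ for (6) such that Assumption 1 and the following statements hold for all networks.*

1. *$f_K^\circ\le f_K$ for every $K\in\mathcal P^+$.*
2. *The feedbacks $u=0$ and $u=-\beta\xi$ belong to $\mathcal P^+$ and satisfy $f_K\le f_K^\circ+\varepsilon^2$.*

*Proof:* Both feedbacks give a Hurwitz wave form with transfer function $S(\mu)$, so Lemma 1 applies. For $0<\theta\le1$, use the running cost $|\eta|^2+\theta^2|x|^2+Ru^2$. Then rescale all states except $\xi$, so that their unit initial values have size $\theta$ in the original coordinates. This adds only nonnegative terms to $f_K^\circ$. For the two feedbacks, Lemma 4 bounds these terms by $\theta^2$ times a computable constant that is independent of the network. Choose $\theta$ accordingly. ∎

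## 4. Worst-Case Cost per Module

### 4.1 A Single Port

**Theorem 6.** *Under Assumption 1, let $r=1$ and $p_1=1$. For $K\in\mathcal P^+$, $F(K)$ is the supremum over $\theta\in\mathbb R$ of the cost per module of the two-module loop $d_1=-\theta y_2$, $d_2=\theta y_1$. Hence $F(K)$ and $\inf_{\mathcal P^+}F$ are computable, and so is an $\varepsilon$-optimal gain for every $\varepsilon>0$.*

*Proof:* For $|\zeta|\le1$, let $T_\zeta=Z+H\zeta(1-S\zeta)^{-1}Y$, and let $\phi(\zeta)$ be its squared $H_2$ norm. At each frequency, the blocks of $T_\Delta$ are $g(\Delta)$, where $g$ runs through the entries of $T_\zeta$. These are holomorphic near the closed unit disc.

By the dilation theorem of Sz.-Nagy (1953), there is a unitary $W$ on a larger Hilbert space whose nonnegative powers compress to those of $\Delta$. Let $\mathfrak m$ be the average of the spectral measures of $W$ at the $N$ unit vectors. Then $\|g(\Delta)\|_\tau^2\le\int|g|^2\,\mathrm d\mathfrak m$ for all such $g$. Summing over entries and integrating over frequency gives
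$$f_K(\Delta)\le\int\phi\,\mathrm d\mathfrak m\le\max_{|\zeta|=1}\phi(\zeta).$$

For the two-module loop, $\Delta$ is normal with eigenvalues $\zeta=(1-\mathrm j\theta)/(1+\mathrm j\theta)$ and $\bar\zeta$. Since $\phi(\bar\zeta)=\phi(\zeta)$, its cost is $\phi(\zeta)$. These points are dense in the circle, which proves the formula. The loop cost is rational in $(K,\theta)$ and $\mathcal P^+$ is semialgebraic, so quantifier elimination gives the remaining claims. ∎

### 4.2 Two or More Ports

**Theorem 7.** *Fix $r$ and $p_1,\dots,p_r\ge1$ with $\sum p_i\ge2$. No algorithm computes $F(K)$ to arbitrary accuracy for all libraries with these port dimensions that satisfy Assumption 1 and all $K\in\mathcal P^+$.*

*Proof:* We first treat two types with one port each. Fix a machine and its game. Identify $\mathcal V$ with $\{1,\dots,|\mathcal V|\}$, and set $h=2|\mathcal V|+1$, $\zeta=e^{2\pi\mathrm j/h}$, and $c=1/(2|\mathcal X|)$.

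A network is described by the projection $\Pi$ onto the modules of type 1 and the contraction $\Delta$. By a *pair* we mean such a $(\Pi,\Delta)$, or a limit of these in an ultraproduct. Traces of words in a pair are real. Let
$$V_k=\Pi\Delta^k\Pi,\qquad \delta=\tau(\Pi)-\tau(V_h).$$
Since $\|\Delta^h\Pi-\Pi\|_\tau^2\le2\delta$, we have $\delta\ge0$, with equality exactly when $\Delta^h\Pi=\Pi$. Such pairs are called *periodic*.

*Step 1: Periodic pairs encode strategies.* For a periodic pair and $y\in\mathbb Z_h$, let $W_y=h^{-1}\sum_{k=1}^h\zeta^{-yk}\Delta^k\Pi$. Then $\sum W_y=\Pi$ and $\Delta W_y=\zeta^yW_y$. Because $\Delta$ is a contraction, also $\Delta^*W_y=\zeta^{-y}W_y$. Hence $W_y^*W_{y'}=0$ for $y\ne y'$. With indices modulo $h$, it follows that
$$E_y:=\Pi W_y=W_y^*W_y\succeq0,\qquad \sum_yE_y=\Pi,\qquad (\Delta^k\Pi)^*\Delta^l\Pi=V_{l-k}. \tag{8}$$
Put $\bar E_v=E_v+E_{-v}$ for $v\in\mathcal V$, put $\bar E=\sum_v\bar E_v$, and define
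$$\Psi=\tau(E_0\bar E)+\sum_\alpha\Bigl\|\bar E-|\mathcal X|\sum_{v\in\mathcal V_\alpha}\bar E_v\Bigr\|_\tau^2+\sum_\alpha\sum_{\substack{v,w\in\mathcal V_\alpha\\ v\ne w}}\tau(\bar E_v\bar E_w)+\sum_{v,w}\pi_{vw}\tau(\bar E_v\bar E_w).$$
All terms are nonnegative.

Suppose that $\Psi=0$. A product of two positive elements vanishes if its trace does. Thus $E_0\bar E=0$, and $\bar E=\Pi\bar E=\bar E^2$ is a projection. For each $\alpha$, the positive elements $|\mathcal X|\bar E_v$, $v\in\mathcal V_\alpha$, have zero pairwise products and sum to $\bar E$. They are therefore projections. By Lemma 3, the machine halts or $\bar E=0$.

Consequently, if the machine does not halt, there is a positive integer $\Lambda_1$ with
$$\tau(\bar E)-\Lambda_1\Psi\le c/5\quad\text{for all periodic pairs.} \tag{9}$$
Otherwise there would be periodic pairs with $\tau(\bar E)>c/5$ and $\Psi\to0$. The quantities $\delta$, $\tau(\bar E)$, and $\Psi$ are traces of fixed polynomials in $\Pi,\Delta,\Delta^*$. Approximating their values by networks and taking an ultraproduct would give a periodic pair with $\bar E\neq0$ and $\Psi=0$.

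If the machine halts, take the real strategy (3), of size $N_0$. On $\mathbb R^{N_0}\otimes\mathbb R^{\mathcal X}\otimes\mathbb R^2$, let
$$\Pi=I\otimes\frac{\mathbf 1\mathbf 1^\top}{|\mathcal X|}\otimes I_2,\qquad \Delta=\sum_\alpha\sum_{v\in\mathcal V_\alpha}\mathsf p_v\otimes J_\alpha\otimes\operatorname{Rot}(2\pi v/h).$$
Here $J_\alpha$ projects onto coordinate $\alpha$, and $\operatorname{Rot}$ is a plane rotation. Choose an orthonormal basis in which $\Pi$ is diagonal. The pair is periodic with $E_0=0$ and $|\mathcal X|\bar E_v=(\mathsf p_v\otimes I\otimes I)\Pi$, so $\Psi=0$. Now add uncoupled modules ($\Delta=1$) until $N_1=N_2=2N_0|\mathcal X|$. Among the $E_y$, they contribute only to $E_0$. The resulting network satisfies
$$N_1=N_2,\qquad \delta=0,\qquad \Psi=0,\qquad \tau(\bar E)=c. \tag{10}$$

*Step 2: The cost reproduces this functional.* The elements $E_0$ and $\bar E_v$ are linear combinations of $V_1,\dots,V_h$ with computable real coefficients. For any given $\Lambda_1$, we can therefore compute rational $g_{kl}=g_{lk}$ and $c_k$ such that all periodic pairs satisfy
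$$\Bigl|\tau(\bar E)-\Lambda_1\Psi-\sum_{k,l=1}^hg_{kl}\tau(V_k^*V_l)-\sum_{k=1}^hc_k\tau(V_k)\Bigr|\le c/5. \tag{11}$$

Let $\sigma=(\mu+\mu^{2h})/4$. The cosine polynomials $\operatorname{Re}(\bar\sigma^k\sigma^l)$, $0\le k\le l<h$, are linearly independent on the circle. To see this, replace $\mu,\mu^{2h}$ by independent variables $\mu_1,\mu_2$ on the circle. All exponents have modulus below $h$, so the substitution merges no monomials. A linear relation would thus hold at every value of $(\mu_1+\mu_2)/4$, and these values fill a disc.

Solving a linear system now gives a rational cosine polynomial $w$, of degree $t$ say, with $\int w\,\bar\sigma^{k-1}\sigma^{l-1}=g_{kl}$ for all $k,l$. For a positive integer $\Lambda_2$ and a polynomial $z$ chosen below, define
$$\begin{aligned}S_1&=\sigma,&Y_1&=1-\sigma^h,&H_1&=(\mu^tw/2,\ 1)^\top,&Z_1&=(0,\ z)^\top,\\ S_2&=\sigma,&Y_2&=0,&H_2&=(\mu^t(w-2)/2,\ 0,\ 0)^\top,&Z_2&=(0,\ z,\ \Lambda_2)^\top.\end{aligned}$$
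With $\Omega=(1-\sigma^h)\Delta(I-\sigma\Delta)^{-1}\Pi$, expanding (5) gives
$$\|T_\Delta\|_2^2=\|z\|_2^2+\Lambda_2^2\bigl(1-\tau(\Pi)\bigr)+2\int\bar z\,\tau(\Pi\Omega)+\mathcal R,$$
$$\mathcal R=\int\Bigl(w\|\Pi\Omega\|_\tau^2+\tfrac14(w-2)^2\|\Omega\|_\tau^2\Bigr).$$

For a periodic pair, $\Omega=\sum_{k=1}^h\sigma^{k-1}\Delta^k\Pi$. By (8), such pairs satisfy $\mathcal R=\sum g_{kl}\tau(V_k^*V_l)+\sum c_k'\tau(V_k)$ with computable rational $c_k'$.

For every pair and $0\le k<h$, the coefficient of $\mu^k$ in $\tau(\Pi\Omega)$ is $4^{-k}\tau(V_{k+1})$. We can thus choose a rational $z$ of degree below $h$ with
$$2\int\bar z\,\tau(\Pi\Omega)=\sum_k(c_k-c_k')\tau(V_k)+\Lambda_2^2\tau(V_h).$$
Then
$$\Theta:=\|T_\Delta\|_2^2-\|z\|_2^2-\Lambda_2^2=\Bigl[\mathcal R+\sum_k(c_k-c_k')\tau(V_k)\Bigr]-\Lambda_2^2\delta .$$
By (11), $\Theta$ is within $c/5$ of $\tau(\bar E)-\Lambda_1\Psi$ on periodic pairs.

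*Step 3: Reduction.* If the machine halts, (10) gives $\sup\Theta\ge4c/5$ for all $\Lambda_1,\Lambda_2$.

Suppose that it does not halt, and take $\Lambda_1$ as in (9). Then the bracket is at most $2c/5$ on periodic pairs. The bracket is bounded and independent of $\Lambda_2$. By the Neumann series, it is a uniform limit of traces of polynomials, so it passes to ultraproducts. If $\sup\Theta\ge c/2$ held for all $\Lambda_2$, near-maximizing networks would have $\delta\to0$ as $\Lambda_2\to\infty$. Their limit would be a periodic pair on which the bracket is at least $c/2$. Hence $\sup\Theta<c/2$ for some $\Lambda_2$.

If $F$ were computable, Lemma 5 with $K=0$ would give $\sup\Theta$ to within $c/10$ for each $(\Lambda_1,\Lambda_2)$. Some estimate would be below $3c/5$ exactly when the machine does not halt. Searching for one while simulating the machine would decide the halting problem.

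*Step 4: Other port dimensions.* Placing the two modules side by side gives one type with two ports. Its networks are those above with $N_1=N_2$, at twice the cost per module. By (10), Step 3 still applies. Additional ports and types receive zero polynomial data. Then (5) involves only a compression of $\Delta$, which is again a contraction, and additional modules can only lower the average. The supremum is unchanged. ∎

### 4.3 Constant-Factor Analysis and Design

Theorem 7 leaves open whether a coarse estimate, or a reasonably good gain, can be computed. We exclude both when the number of ports is unrestricted. Three lemmas turn the game into a polynomial, amplify its gap, and embed it in a module. Polynomials in $U=(U_1,\dots,U_\nu)$ have noncommuting variables and rational coefficients.

**Lemma 8.** *From a machine one can compute a polynomial $\mathsf d$ with the following properties. If the machine halts, $\mathsf d(U)=0$ for some tuple of signed permutation matrices. Otherwise, $\tau(\mathsf d(U))\ge1$ for all tuples of real contractions of any size.*

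*Proof:* Regard (3) as a polynomial with a fixed order of factors, and let
$$\mathsf l=\sum\pi_{vw}\mathsf p_v\mathsf p_w,\qquad \mathsf b=\sum_{\alpha,i}(I-U_{\alpha,i}^2)+\sum_\alpha\sum_{i<i'}\bigl(I-(U_{\alpha,i}U_{\alpha,i'})^2\bigr).$$
Both vanish at the strategy in Theorem 2 if the machine halts.

For real contractions, every summand of $\mathsf b$ has nonnegative trace. Let $\delta=\tau(\mathsf b(U))$. We round $U$ to a strategy, with computable constants in all $O(\cdot)$ terms.

Split one of the matrices as $U_s+U_a$, with $U_s$ symmetric and $U_a$ skew-symmetric. With $\operatorname{sgn}0=1$,
$$\|\operatorname{sgn}U_s-U_s-U_a\|_\tau^2\le\tau(I-U_s^2)+\|U_a\|_\tau^2=\tau\bigl(I-(U_s+U_a)^2\bigr)\le\delta .$$
Every contraction $W$ satisfies $\|I-W\|_\tau^2\le2\tau(I-W)$. For fixed $\alpha$, the resulting symmetric involutions therefore have commutators of size $O(\sqrt\delta)$.

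Process these involutions in order. Average the next one under conjugation by the group generated by those already processed, and take the sign of the result. This gives a symmetric involution that commutes with its predecessors. It moves by $O(\sqrt\delta)$, because the sign of a symmetric matrix is a nearest symmetric involution.

The rounded matrices define a strategy through (3). If the machine does not halt, then
$$\tau(\mathsf l(U))\ge\tfrac12-c_1\sqrt\delta\ge\tfrac14-c_1^2\delta$$
for a computable integer $c_1$. Take $\mathsf d=4(\mathsf l+c_1^2\mathsf b)$. ∎

The next proof uses the spectral-projection argument of Connes (1976), which Vidick (2022) applied to games.

**Lemma 9.** *From a machine and $\varepsilon>0$ one can compute a column $\mathsf f$ of polynomials with the following properties. If the machine halts, $\|\mathsf f(U)\|_\tau=1$ for some tuple of signed permutation matrices. Otherwise, $\|\mathsf f(U)\|_\tau\le\varepsilon$ for all tuples of real contractions.*

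*Proof:* Suppose that the machine does not halt. Let $U$ be a tuple of real contractions and $\mathsf D=\mathsf d(U)$. There is a computable positive integer $c_2$ such that every real orthogonal projection $E$ satisfies
$$\operatorname{tr}(E\mathsf D)\ge\operatorname{tr}E-c_2\sum_g\|[U_g,E]\|_F^2. \tag{12}$$
Indeed, insert $I=E+E^\perp$ between the letters of each word. The terms without $E^\perp$ evaluate $\mathsf d$ at the compression of $U$ to the range of $E$, and contribute at least $\operatorname{tr}E$ by Lemma 8. Group the other terms by the first and last position of $E^\perp$. Each group is a product of contractions with one factor $EU_gE^\perp$ and one factor $E^\perp U_{g'}E$. Its trace has modulus at most $\|[U_g,E]\|_F\|[U_{g'},E]\|_F$.

Let $X\succeq0$ with $\|X\|_F=1$, and choose a basis in which $X=\operatorname{diag}(x_i)$. The rows and columns of $U_g$ have norm at most one, so
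$$\delta_g:=1-\langle X,U_gXU_g^\top\rangle\ge\tfrac12\sum_{i,k}(U_g)_{ik}^2(x_i-x_k)^2 .$$
Let $E_t$ project onto the coordinates with $x_i^2>t$. Then $\int_0^\infty E_t\,\mathrm dt=X^2$. By Cauchy–Schwarz,
$$\int_0^\infty\|[U_g,E_t]\|_F^2\,\mathrm dt=\sum_{i,k}(U_g)_{ik}^2|x_i^2-x_k^2|\le\sqrt{8\delta_g}.$$
Set $\Lambda=8c_2^2\nu$ and $\mathcal LX=\mathsf DX+X\mathsf D^\top+\Lambda\sum_g(X-U_gXU_g^\top)$. Integrating (12) gives
$$\langle X,\mathcal LX\rangle\ge2-\sum_g\bigl(2c_2\sqrt{8\delta_g}-\Lambda\delta_g\bigr)\ge1 .$$

For rational $\theta>0$, let $t=\theta^2/\Lambda$ and $\gamma=1+\nu\theta^2$. The polynomials $I-t\mathsf d,\theta U_1,\dots,\theta U_\nu$ define the map
$$\Phi(X)=(I-t\mathsf D)X(I-t\mathsf D)^\top+\theta^2\sum_gU_gXU_g^\top=\gamma X-t\mathcal L'X,$$
where $\mathcal L'X=\mathcal LX-t\mathsf DX\mathsf D^\top$. The operator norms of $\mathsf D$ and $\mathcal L$ have computable uniform bounds. We can thus compute $\theta$ such that $\langle X,\mathcal L'X\rangle\ge3/4$ and $t\|\mathcal L'X\|_F^2\le1/2$ for all $X$ as above. Then $\|\Phi(X)\|_F^2\le\gamma^2-t$.

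Let $k$ be even, and let $\mathsf f$ list all ordered products of $k$ of these polynomials, divided by $\gamma^{k/2}$. Since $\Phi$ preserves positive semidefiniteness,
$$\|\mathsf f(U)\|_\tau^2=\gamma^{-k}\tau(\Phi^k(I))\le(1-t/\gamma^2)^{k/2},$$
which is at most $\varepsilon^2$ for a computable $k$.

The constants do not depend on whether the machine halts. If it does, the tuple of Lemma 8 gives $\Phi(I)=\gamma I$, and hence $\|\mathsf f(U)\|_\tau=1$. ∎

A coupling may send a wave to any port, and need not apply the same matrix to two occurrences of a variable. We handle both difficulties by spreading each wave over many ports with different delays.

**Lemma 10.** *From a column $\mathsf f$ and $\varepsilon>0$ one can compute polynomial data for one type and an integer $t_0$ with the following property. Every real contraction $\Delta$ determines a tuple $U$ of real contractions with*
$$\|T_\Delta-\mu^{t_0}\mathsf f(U)\|_2\le\varepsilon. \tag{13}$$
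*Every tuple of signed permutation matrices is obtained from a wiring.*

*Proof:* Number all letter occurrences in the monomials of $\mathsf f$ by $j=1,\dots,k$, and let $U_{g_j}$ be the letter at $j$. Let $Y_0$ be the indicator vector of the rightmost letters. Let $S_0$ map each occurrence to its left neighbor in the same monomial, with weight $1/(2k)$.

Let $\bar e=\deg\mathsf f$ and $t_0=L\bar e$, where $L$ is fixed below. The matrix $H_0$ reads the leftmost letter of each monomial of degree $e$ into the corresponding row of $\mathsf f$. Its weight is the coefficient of the monomial times $(2k)^{e-1}\mu^{L(\bar e-e)}$. With $Z=\mu^{t_0}\mathsf f(0)$ and $G_0=\mu^L\operatorname{diag}(U_{g_j})$, this gives
$$Z+H_0G_0(I-S_0G_0)^{-1}Y_0=\mu^{t_0}\mathsf f(U). \tag{14}$$

Let $q$ be a perfect square. Introduce ports $(g,i,\mathrm{out})$ and $(g,i,\mathrm{in})$ for $g\le\nu$ and $i\le q$. Choose distinct powers of two $n_{ji}$, and let $L$ be the largest. Column $j$ of $E_{\rm out}$ has the entries $q^{-1/2}\mu^{n_{ji}}$ at the ports $(g_j,i,\mathrm{out})$. Row $j$ of $E_{\rm in}$ has the entries $q^{-1/2}\mu^{L-n_{ji}}$ at the ports $(g_j,i,\mathrm{in})$. All other entries vanish. Set
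$$S=E_{\rm out}S_0E_{\rm in},\qquad Y=E_{\rm out}Y_0,\qquad H=H_0E_{\rm in}.$$
On the circle, $\|E_{\rm in}\|,\|E_{\rm out}\|\le\sqrt k$, so $\|S\|\le1/2$. Moreover, $T_\Delta$ is the left side of (14) with $G_0$ replaced by $G=E_{\rm in}\Delta E_{\rm out}$. The blocks of $G$ are
$$G_{jj'}=\frac{\mu^L}{q}\sum_{i,i'}\mu^{n_{j'i'}-n_{ji}}\,\Delta_{(g_j,i,\rm in),(g_{j'},i',\rm out)} .$$

Define the contractions $U_g=q^{-1}\sum_i\Delta_{(g,i,\rm in),(g,i,\rm out)}$. The terms with $(j,i)=(j',i')$ form $G_0$. The remaining terms of a block have distinct exponents, because a nonzero difference of two powers of two determines both. A submatrix of $\Delta$ with $q\times q$ blocks has squared $\tau$-norm at most $q$. Parseval's identity therefore gives $\|G-G_0\|_2\le k/\sqrt q$.

Finally,
$$T_\Delta-\mu^{t_0}\mathsf f(U)=H_0(I-GS_0)^{-1}(G-G_0)(I-S_0G_0)^{-1}Y_0 .$$
Both inverses have norm at most $2$, and $\|H_0\|_F\|Y_0\|_F$ does not depend on $q$ or $\mu$. A large $q$ gives (13).

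For signed permutations $U_g$, let the $(g,i,\mathrm{in}),(g,i,\mathrm{out})$ block of $\Delta$ be $U_g$. Let the transposed block be $-U_g^\top$, and let all other blocks vanish. This is a wiring, and it returns the given tuple. ∎

**Theorem 11.** *Fix $\rho\ge1$. Let the supremum defining $F$ run over any class of static passive couplings that contains all wirings. Consider one module type that satisfies Assumption 1 and has one input and any number of states and ports.*

1. *No algorithm approximates $F(K)$ within the factor $\rho$ for all such modules and all $K\in\mathcal P^+$.*
2. *No algorithm returns, for all such modules, a gain $K\in\mathcal P^+$ with $F(K)\le\rho\inf_{\mathcal P^+}F$.*

*Proof:* We may take $\rho$ to be an integer. Set
$$\beta=6\rho,\qquad R=\frac1{96\rho^2},\qquad\varepsilon=\frac1{300\rho^2}.$$
Apply Lemmas 9 and 10 to a machine, and let $V=\sup\|T_\Delta\|_2$ over the class. Then $V\ge1-\varepsilon$ if the machine halts, and $V\le2\varepsilon$ otherwise.

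Multiply $Y$ and $Z$ by $\mu^{t_1}$, where $t_1=t_0+1$, and apply Lemma 5. We keep the symbol $T_\Delta$ for the undelayed function. The cost $F(0)$ is at least $1/2$ if the machine halts and at most $5\varepsilon^2$ otherwise. This proves the first claim.

For the second claim, we show that the initial control effort of a good gain reveals whether the machine halts. Let $K\in\mathcal P^+$. In a single module with $a=0$, take the response of $u$ to $\xi(0)=1$. Let $u_0$ be its projection onto $\ell_0,\dots,\ell_{2t_1-1}$. The number $\|u_0\|_2$ is computable from $K$.

In any network, $\hat a=\mu^{t_1}\Delta(I-S\Delta)^{-1}Y\hat\xi$ lies in $\mu^{t_1}H_2$. The closed-loop wave form is stable by Lemma 1. Therefore
$$\hat u\in u_0I+\mu^{t_1}H_2 .$$
The two summands are orthogonal, so
$$F(K)\ge R\|u_0\|_2^2. \tag{15}$$

By (7), $\hat\eta\in e_{t_1}T_\Delta(1+u_0)+\mu^{2t_1}H_2$. Let $U$ be as in (13), and put $\varphi=\|\mathsf f(U)\|_\tau$. The function $e_{t_0+t_1}\mathsf f(U)$ has norm $\varphi$ and is orthogonal to $\mu^{2t_1}H_2$. Its inner product with $e_{t_1}T_\Delta$ is at least $\varphi(\varphi-\varepsilon)$. Since $|e_t|\le2$, its inner product with $e_{t_1}T_\Delta u_0$ has modulus at most $2\varphi(\varphi+\varepsilon)\|u_0\|_2$. If $\|u_0\|_2\le1/8$, it follows that
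$$\|\hat\eta\|_2\ge\tfrac34\varphi-\tfrac54\varepsilon\ge\tfrac34\|T_\Delta\|_2-2\varepsilon. \tag{16}$$

Now let $F(K)\le\rho\inf F$. If the machine does not halt, then $F(K)\le\rho F(0)\le5\rho\varepsilon^2$, and (15) gives $\|u_0\|_2\le1/10$.

Suppose that the machine halts. The feedback $u=-\beta\xi$ gives $\hat\xi=(s+1+\beta)^{-1}I$. Hence $\|\hat\eta\|_2^2\le2V^2/\beta^2$ and $\|\hat u\|_2^2\le\beta/2$. Since $V^2\ge1/2$,
$$F(K)\le\rho\Bigl(\frac{2V^2}{\beta^2}+\frac{R\beta}2+\varepsilon^2\Bigr)\le\frac{3V^2}{16}.$$
If $\|u_0\|_2\le1/8$ held, then (16) and $V\ge8\varepsilon$ would give $F(K)\ge V^2/4$. Thus $\|u_0\|_2>1/8$, and computing $\|u_0\|_2$ decides halting. ∎

**Corollary 12.** *Let $F$ refer to all static passive couplings, and fix $\rho\ge1$. Consider any procedure that, given a module and $K\in\mathcal P^+$, enumerates valid upper bounds on $F(K)$. For some module as in Theorem 11 and some $K\in\mathcal P^+$, all its bounds exceed $\rho F(K)$.*

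*Proof:* Otherwise, enumerate these bounds together with the costs of all rational networks. Stop when a bound and a cost are within the factor $2\rho$. This terminates because $F(K)>0$, and it approximates $F(K)$ within the factor $2\rho$. ∎

The corollary applies to every effectively generated hierarchy of storage functions, multipliers, or sum-of-squares certificates.

## 5. Worst-Case Ratio to the Centralized Optimum

The cost $F$ averages over a number of initial states that grows with the network. The ratio $\varrho$ compares only two trajectories, so a small part of the coupling determines it to high accuracy. We describe that part by Gram matrices, as in the operator interpolation of Bousselmi et al. (2024). That technique has also been applied to finite-horizon LQR (arXiv:2612.24277).

Write a centralized input as $u=-Kx+v$, and let $w=\dot x$. Denote the Laguerre coefficients of a signal by $x[t]$. The identity $s\hat x-x_0=\hat w$ is equivalent to
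$$x[t]-w[t]=\sqrt2\,\chi_t,\qquad \chi_{t+1}=\frac{x[t]+w[t]}{\sqrt2},\qquad\chi_0=x_0. \tag{17}$$
The module equations become
$$w[t]=\tilde Ax[t]+\tilde Ba[t]+B_uv[t],\qquad b[t]=\tilde Cx[t]+\tilde Da[t]. \tag{18}$$
The LQR cost is $\sum_tc_t$, where $c_t=x[t]^\top Qx[t]+u[t]^\top Ru[t]$.

Fix $k\ge1$, and consider two solutions of (17)–(18) for $t<k$ with the same $x_0$. The first has $v=0$ and waves $a,b$. The second has an arbitrary $v$ and waves $a',b'$.

For type $i$, collect $x_0$ and all $v[t],a[t],a'[t]$ in a matrix $\Xi_i$. It has one column per module and $q_i=n_i+k(m_i+2p_i)$ rows. Since $I-\tilde A$ is invertible, every coefficient of either solution is a known matrix times $\Xi_i$. The following quantities are therefore linear in the matrices $G_i=\Xi_i\Xi_i^\top$:

- the truncated costs $\mathcal J(G)$ and $\mathcal J'(G)$ of the two solutions;
- the $2k\times2k$ Gram matrix $\mathcal A(G)$ of the network vectors $a[t],a'[t]$;
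- the Gram matrix $\mathcal B(G)$ of the vectors $b[t],b'[t]$.

Define the SDP
$$\varrho_k(K)=\sup\bigl\{\mathcal J(G)\ \big|\ \mathcal J'(G)\le1,\ \ \mathcal A(G)\preceq\mathcal B(G),\ \ G_1,\dots,G_r\succeq0\bigr\}. \tag{19}$$

**Theorem 13.** *For every library that satisfies Assumption 1 and every $K\in\mathcal P^+$, one can compute $\kappa>0$ such that, with $\vartheta=\kappa/(1+\kappa)$,*
$$(1-\vartheta^k)\,\varrho(K)\le\varrho_k(K)\le(1+\kappa\vartheta^{k-1})\,\varrho(K)\qquad\text{for all }k\ge1 .$$
*Every feasible point of (19) is realized by a contraction $\Delta$ with $q_i$ modules of type $i$.*

*Proof:* In a network, $a[t]=\Delta b[t]$ and thus $w[t]=A_\Delta x[t]+B_uv[t]$. As $I-A_\Delta$ is invertible, (17) is a well-defined time-invariant recursion with state $\chi_t$ and input $v[t]$. Let $J_k$ be its $k$-step cost for $v=0$, and let $J_k^*$ be the minimal $k$-step cost.

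Each network and each choice of $x_0,v$ give matrices $G_i\succeq0$ with $\mathcal A\preceq\mathcal B$. Conversely, factor such matrices as $G_i=\Xi_i\Xi_i^\top$ with $q_i$ columns. The inequality $\mathcal A\preceq\mathcal B$ says that $b[t]\mapsto a[t]$, $b'[t]\mapsto a'[t]$ defines a contraction on the span of these vectors (Douglas, 1966). Extend it by zero to obtain $\Delta$. Both solutions then obey the recursion of this network. By homogeneity,
$$\varrho_k(K)=\sup_{\Delta,\ x_0\ne0}J_k/J_k^* .$$

It remains to bound the truncation errors. The state $\chi_{t+1}$ is a linear function of $x[t]$ and $u[t]$. Lemma 4 and $Q,R\succ0$ therefore give a computable $\kappa$, independent of the network and of $v$, with
$$\chi_{t+1}^\top X_\Delta\chi_{t+1}\le\kappa c_t. \tag{20}$$
The left side is the remaining cost if $v=0$ is used from step $t+1$ on.

For $v=0$, the tails $s_t=\sum_{t'\ge t}c_{t'}$ satisfy $s_{t+1}\le\kappa(s_t-s_{t+1})$, that is, $s_{t+1}\le\vartheta s_t$. Hence
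$$(1-\vartheta^k)\,x_0^\top X_\Delta x_0\le J_k\le x_0^\top X_\Delta x_0 .$$

For an input that attains $J_k^*$, optimality and (20) give the same recursion for the tails $\sum_{t\le t'<k}c_{t'}$. Thus $c_{k-1}\le\vartheta^{k-1}J_k^*$. Continuing this input by $v=0$ yields
$$J_k^*\le x_0^\top X_\Delta^*x_0\le(1+\kappa\vartheta^{k-1})J_k^* .$$
By (17), $|x_0|^2$ is bounded by a uniform multiple of $c_0$, so all ratios are uniformly bounded. Dividing the two estimates and taking suprema proves the claim. ∎

**Corollary 14.** *Under Assumption 1, let $\mathcal P_C\subset\mathcal P^+$ be a nonempty compact rational polytope. For every $\varepsilon>0$, one can compute $K\in\mathcal P_C$ with $\varrho(K)\le(1+\varepsilon)\inf_{\mathcal P_C}\varrho$.*

*Proof:* By compactness, there are integers $\gamma,\gamma'$ such that every $K\in\mathcal P_C$ satisfies (4) with some $0\prec P\preceq\gamma'I$. Quantifier elimination verifies this statement, so a search finds them. They give one constant $\kappa$ for the whole polytope. For large $k$, Theorem 13 reduces the task to approximately minimizing the semialgebraic function $\varrho_k$, which quantifier elimination also achieves. ∎

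The corollary establishes computability only. It makes no claim about the efficiency of the search over $K$.

## 6. Analytical Example

The following module shows that the isolated cost cannot replace the network cost:
$$\dot x=u+d,\qquad y=-2x+d,\qquad Q=R=1 .$$
Its wave transfer function is $-1/(s+K-1)$, so $\mathcal P^+=(2,\infty)$. The isolated cost $(1+K^2)/(2K)$ increases on this set. Minimizing it under the passivity constraint therefore drives $K$ to $2$.

The two-module loop of Theorem 6 has the cost per module
$$\frac{1+K^2}{2\bigl(K-2\theta^2/(1+\theta^2)\bigr)},\qquad\text{so}\qquad F(K)=\frac{1+K^2}{2(K-2)} .$$
The worst-case cost diverges as the isolated design approaches its optimum. The gain $K=2+\sqrt5$ minimizes $F$. It guarantees a cost per module of at most $2+\sqrt5$ in every static passive network of copies of this module.

## 7. Conclusion and Outlook

For strictly passivated modules under Assumption 1 and static passive couplings, the two LQR criteria behave differently. The worst-case cost per module is computable only for a single type with a single port. With an unrestricted number of ports, it cannot be evaluated or optimized within any constant factor. The worst-case ratio to the centralized optimum is computable by SDPs for every library, which makes it a workable objective for plug-and-play design.

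The proofs do not cover $D=0$ or special couplings such as graph Laplacians. It also remains open whether a constant-factor approximation of $F$ is computable when the number of ports is fixed, and whether $\varrho$ can be minimized efficiently.
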